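# Dimension and Volume of Solution Sets of Stochastic Equilibrium Problems with Strictly Pseudomonotone Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how large the solution set of a stochastic equilibrium problem can be when the random bifunction takes $k$ values, each of them strictly pseudomonotone. One scenario gives a unique solution, but pseudomonotonicity does not survive taking expectations. The main result is that the solution set has covering dimension at most $k-1$, whatever the number of variables. No smoothness and no objective functions are assumed. For $k=2,3$, the solution sets are, up to homeomorphism, exactly the nonempty compact subsets of $\mathbb{R}^{k-1}$. The same classification holds for every $k$ for variational inequalities with smooth strongly pseudomonotone scenarios. A second result shows that small dimension does not imply small volume. With two continuous strictly pseudomonotone operators on $\mathbb{R}^N$, the solutions lie on an arc and can nevertheless fill all but an arbitrarily small fraction of the constraint set.

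**Keywords** covering dimension · fixed point transfer · pseudomonotone bifunction · stochastic equilibrium problem · stochastic variational inequality · vector equilibrium problem

**Mathematics Subject Classification** 49J40 · 54F45 · 90C15 · 90C29 · 90C33

## 1 Introduction

Equilibrium problems [6] give a common form to optimization problems, variational inequalities, and Nash games. Pseudomonotonicity is a standard hypothesis for them, and its strict version makes the solution unique [5].

For stochastic problems, pseudomonotonicity is usually imposed on the expectation [15,16,22]. Iiduka [14] imposes it on each realization of the bifunction instead. The proof of [14, Theorem 3.1(iii)] infers that strictly pseudomonotone realizations give a unique solution. This inference fails: the bifunctions $y-x$ and $x-y$ on the real line are strictly pseudomonotone, and their mean is zero. It leaves a natural question. *If there are $k$ strictly pseudomonotone scenarios, what replaces uniqueness?*

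The closest earlier results concern Pareto sets. When the scenarios come from objective functions, the objective values serve as coordinates on the Pareto set [2, Chapter 5]. Connectedness and contractibility theorems are known for quasiconvex objectives [4,25], and simplex parametrizations for strongly convex ones [12]. For vector variational inequalities and vector equilibrium problems, the connectedness theorems known to us rely on monotonicity or pseudomonotonicity of every weighted sum of the components [8,11,17]. Balasko and Tvede [3] dispense with objective functions in smooth exchange economies and show that the equilibrium manifold is still a Euclidean space. In the setting of [14] there are no objective functions, the weighted sums need not be pseudomonotone, and the data need not be smooth.

The first contribution of this paper is an answer in that setting. The solution set has dimension at most $k-1$ (Theorem 3.1), and this bound is attained. For $k=2,3$ we determine all solution sets up to homeomorphism (Theorem 3.2). The proof also shows that the weak solution set of a vector equilibrium problem over a compact convex set is connected and acyclic as soon as each component is pseudomonotone.

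The second contribution concerns stochastic variational inequalities. For smooth strongly pseudomonotone scenarios, we obtain the classification for every $k$ (Theorem 4.1). For Lipschitz scenarios with $k\le N$, the solution set has measure zero (Proposition 4.1). In contrast, two continuous scenarios can give a solution set of nearly full volume (Theorem 4.2).

Section 2 collects the topological tools and formulates the problem. Section 3 treats general bifunctions, and Section 4 treats variational inequalities. Section 5 summarizes the results and states what remains open.

## 2 Mathematical preliminaries

### 2.1 Notation and definitions

We write $B(x,r)$ for a closed ball, $P_D$ for the metric projection onto a closed convex set $D$, $|E|$ for Lebesgue measure, and $\Delta$ for the unit simplex in $\mathbb{R}^k$.

A bifunction $F$ is *pseudomonotone* if $F(x,y)\ge0$ implies $F(y,x)\le0$. It is *strictly pseudomonotone* if $F(x,y)\ge0$ and $x\ne y$ imply $F(y,x)<0$. An operator $A\colon\mathbb{R}^N\to\mathbb{R}^N$ has one of these properties if $\langle A(x),y-x\rangle$ does. It is *strongly pseudomonotone* if, for some $c>0$,
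$$\langle A(x),y-x\rangle\ge0\quad\text{implies}\quad\langle A(y),y-x\rangle\ge c\|y-x\|^2 .$$

The symbol $\dim$ denotes covering dimension, and $H^q$ denotes Čech cohomology with integer coefficients. We use the following known results.

**Proposition 2.1** ([7], [13, Chapter VIII]) *For compact subsets of a Euclidean space, the following hold.*

(i) *If $K$ is the intersection of a family of compact sets that is closed under finite intersections, then each class in $H^q(K)$ is the restriction of a class on a member of the family.*

(ii) *The sequence $H^q(K)\oplus H^q(K')\to H^q(K\cap K')\to H^{q+1}(K\cup K')$ is exact.*

(iii) *If $K$ is a union of $k\ge2$ compact convex sets, then $H^q(K)=0$ for $q\ge k-1$.*

(iv) *$H^q(K)=0$ for $q>\dim K$. If $n\ge1$ and $H^n(K')=0$ for every closed $K'\subset K$, then $\dim K\le n$.*

Item (iii) follows from the nerve theorem, since the nerve is a full simplex or has dimension at most $k-2$.

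**Proposition 2.2** (Fixed point transfer [10]) *Let $Y_0$ be a compact metric space, let $D$ be a nonempty compact convex subset of a Euclidean space, and let $T\colon Y_0\times D\to D$ be continuous. For compact $Y\subset Y_0$, put $Z_Y:=\{(y,u)\in Y\times D\colon T(y,u)=u\}$, with projection $\pi_Y\colon Z_Y\to Y$. Then there are homomorphisms $t_Y\colon H^q(Z_Y)\to H^q(Y)$ that commute with restriction to compact subsets of $Y$ and satisfy $t_Y\pi_Y^*=\mathrm{id}$.*

In [10], $t_Y\pi_Y^*$ is multiplication by the fixed point index. The index equals one here because $D$ is convex.

**Proposition 2.3** *Let $X$ be a compact metric space. Suppose that there is a continuous map $\Phi$ from $\{(x,y)\in X^2\colon x\ne y\}$ to the unit sphere of $\mathbb{R}^n$ with $\Phi(y,x)=-\Phi(x,y)$. Then $X$ embeds in $\mathbb{R}^n$ in each of the following cases:*

(i) *$n=2$ and $X$ is connected and locally connected* [24];

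(ii) *$X$ is a polyhedron and $2n\ge3(\dim X+1)$* [26].

### 2.2 Stochastic equilibrium problem with finitely many scenarios

**Assumption 2.1**

(A1) *$C\subset\mathbb{R}^N$ is nonempty, compact, and convex.*

(A2) *The random bifunction takes the values $F_1,\dots,F_k\colon\mathbb{R}^N\times\mathbb{R}^N\to\mathbb{R}$, where $k\ge2$, with probabilities $\bar p_1,\dots,\bar p_k>0$. For all $i,x,y$, we have $F_i(x,x)=0$, $F_i(\cdot,y)$ is continuous, and $F_i(x,\cdot)$ is convex.*

(A3) *Each $F_i$ is strictly pseudomonotone.*

By (A2) and [23, Theorem 10.7], each $F_i$ is jointly continuous. For $p\in\Delta$, put $f_p:=\sum_ip_iF_i$ and
$$\mathrm{EP}(C,f_p):=\{x\in C\colon f_p(x,y)\ge0\text{ for all }y\in C\}.$$
This set is compact, and it is nonempty by Ky Fan's inequality. The expected bifunction is $f:=f_{\bar p}$. We call a space *$k$-realizable* if it is homeomorphic to $\mathrm{EP}(C,f)$ for some $N$ and some data satisfying Assumption 2.1.

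**Problem 2.1** *Determine the $k$-realizable spaces, and decide whether $\mathrm{EP}(C,f)$ can have positive volume when $k\le N$.*

The main example is the stochastic variational inequality, for which
$$F_i(x,y)=\langle A_i(x),y-x\rangle\tag{1}$$
with continuous operators $A_i$. It gives the easy half of the classification. The next statement is an analogue of the decomposition theorems for excess demand functions [9,18].

**Proposition 2.4** *Let $k=N+1$. Every nonempty compact set $X\subset\mathbb{R}^N$ equals $\mathrm{EP}(C,f)$ for some scenarios (1) with $C^\infty$ strongly pseudomonotone operators.*

*Proof* Let $C$ be a ball containing $X$, let $x_0\in X$, and let $\omega\ge0$ be a smooth function with zero set $X$. Put $A(x):=\omega(x)(x-x_0)$. Testing with $y=x_0$ shows that the variational inequality for $A$ over $C$ has solution set $X$.

Choose a simplex whose interior contains $C$, with vertices $a_i$ and barycentric coordinates $\sigma_i$. For large $L$, the functions $\phi_i(x):=L\sigma_i(x-A(x)/L)/\bar p_i$ are positive on $C$, and
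$$\sum_i\bar p_i\phi_i(x)(x-a_i)=A(x).$$
Modify $\phi_i$ outside $C$ so that it is smooth and bounded below by a positive constant. Then $A_i(x):=\phi_i(x)(x-a_i)$ is strongly pseudomonotone, because $\langle x-a_i,y-x\rangle\ge0$ implies $\langle y-a_i,y-x\rangle\ge\|y-x\|^2$. □

Two examples clarify the role of (A3). First, without strictness, two scenarios already produce every nonempty compact $X\subset\mathbb{R}^N$. Let $C$ be the convex hull of $X$, and choose $e\ne0$ such that $\langle e,\cdot\rangle$ has a unique minimizer over $C$. That minimizer lies in $X$. The operators $(1+2\,\mathrm{dist}(x,X))e$ and $-e$ are pseudomonotone, and their mean has solution set $X$.

Second, (A3) permits cycles. The operator $A(x_1,x_2):=(x_1-2x_2,\,2x_1+x_2)$ is strongly monotone. Yet $\langle A(x),y-x\rangle>0$ along all three counterclockwise edges of an equilateral triangle centered at the origin. Hence the sign of a scenario need not be described by any objective function.

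## 3 Topology of the solution set

### 3.1 Fixed point construction

We study $\mathrm{EP}(C,f)$ through the larger compact set
$$W:=\bigcup_{p\in\Delta}\mathrm{EP}(C,f_p).$$
By definition,
$$\max_iF_i(x,y)\ge0\qquad(x\in W,\ y\in C).\tag{2}$$
The minimax theorem shows that (2) characterizes $W$, so $W$ is the weak solution set of the vector equilibrium problem for $\mathbf F:=(F_1,\dots,F_k)$. Under (A3), (2) gives
$$\min_iF_i(y,x)<0\qquad(x\in W,\ y\in C\setminus\{x\}).\tag{3}$$

We construct a substitute for a retraction of $C$ onto $W$ by letting the weights adjust, as in Negishi's method [19]. For $\epsilon\ge0$, $y\in C$, and $(x,p)\in C\times\Delta$, define
$$T_\epsilon(y;x,p):=\Big(\operatorname*{argmin}_{u\in C}\Big\{f_p(x,u)+\epsilon\langle x-y,u-x\rangle+\tfrac12\|u-x\|^2\Big\},\ P_\Delta\big(p-\mathbf F(x,y)\big)\Big).$$
The minimizer is unique, so $T_\epsilon$ is continuous.

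**Lemma 3.1** *Suppose that (A1) and (A2) hold and that each $F_i$ is pseudomonotone. Let $T_\epsilon(y;x,p)=(x,p)$. Then:*

(i) *$f_p(x,u)+\epsilon\langle x-y,u-x\rangle\ge0$ for all $u\in C$.*

(ii) *$F_i(x,y)\ge\epsilon\|x-y\|^2$ for all $i$.*

(iii) *If $y\in W$, and if $\epsilon>0$ or (A3) holds, then $x=y$.*

*Proof* (i) The left side is convex in $u$ and vanishes at $u=x$. The point $x$ minimizes its sum with $\frac12\|u-x\|^2$ over $C$. The latter term has zero gradient at $x$, so $x$ minimizes the left side itself.

(ii) The equation $p=P_\Delta(p-\mathbf F(x,y))$ says that $p$ minimizes $\langle\cdot,\mathbf F(x,y)\rangle$ over $\Delta$. Hence $\min_iF_i(x,y)=f_p(x,y)$. Apply (i) with $u=y$.

(iii) By (2), $F_i(y,x)\ge0$ for some $i$. Thus $F_i(x,y)\le0$, with strict inequality if (A3) holds and $x\ne y$. In both cases (ii) forces $x=y$. □

For compact $Y\subset C$, define the compact set
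$$R_\epsilon(Y):=\{x\in C\colon T_\epsilon(y;x,p)=(x,p)\text{ for some }y\in Y,\ p\in\Delta\}.$$
Lemma 3.1(i) gives $R_0(Y)\subset W$.

**Lemma 3.2** *Under the assumptions of Lemma 3.1, suppose that $\epsilon>0$ or that (A3) holds. Let $Y\subset C$ be compact. Then $Y\cap W\subset R_\epsilon(Y)$, and for each $\alpha\in H^q(R_\epsilon(Y))$ there is $\beta\in H^q(Y)$ with $\beta|_{Y\cap W}=\alpha|_{Y\cap W}$.*

*Proof* Put $K:=Y\cap W$. Brouwer's theorem and Lemma 3.1(iii) give $K\subset R_\epsilon(Y)$. Apply Proposition 2.2 to $T_\epsilon$ with $D=C\times\Delta$, and define $\mathrm{pr}\colon Z_Y\to R_\epsilon(Y)$ by $\mathrm{pr}(y,x,p):=x$. By Lemma 3.1(iii), $\mathrm{pr}$ agrees with $\pi_K$ on $Z_K$. Therefore $\beta:=t_Y(\mathrm{pr}^*\alpha)$ satisfies
$$\beta|_K=t_K\big((\mathrm{pr}^*\alpha)|_{Z_K}\big)=t_K\pi_K^*(\alpha|_K)=\alpha|_K.\qquad\square$$

### 3.2 Dimension analysis

**Theorem 3.1** *Suppose that (A1) and (A2) hold.*

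(i) *If each $F_i$ is pseudomonotone, then $W$ is connected and $H^q(W)=0$ for $q\ge1$.*

(ii) *Under (A3), $W$ is locally connected.*

(iii) *Under (A3), $H^q(K)=0$ for every closed $K\subset W$ and every $q\ge k-1$. In particular,*
$$\dim\mathrm{EP}(C,f)\le\dim W\le k-1 .$$

*Proof* (i) By Proposition 2.1(i), a class $\alpha\in H^q(W)$ extends to a compact neighborhood $V$ of $W$ in $C$. If $\epsilon_n\to0$ and $x_n\in R_{\epsilon_n}(C)$, then Lemma 3.1(i) and compactness show that all accumulation points of $(x_n)$ lie in $W$. Hence $R_\epsilon(C)\subset V$ for small $\epsilon>0$. Lemma 3.2 with $Y=C$ now shows that $\alpha$ extends to $C$. Thus $H^q(C)\to H^q(W)$ is onto for every $q\ge0$. The assertion follows because $C$ is convex.

(ii) Let $z\in W$ and $Y_r:=C\cap B(z,r)$. As $r\downarrow0$, the compact sets $R_0(Y_r)\subset W$ decrease to $R_0(\{z\})=\{z\}$, so their diameters tend to zero.

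Since $Y_r$ is connected, Lemma 3.2 with $q=0$ shows that every locally constant function $R_0(Y_r)\to\mathbb{Z}$ is constant on $Y_r\cap W$. Distinct components of a compact metric space are separated by such a function. Hence $Y_r\cap W$ lies in one component of $R_0(Y_r)$. Every point of $W$ therefore has arbitrarily small connected neighborhoods in $W$.

(iii) We use downward induction on $q$. The assertion holds for $q>N$. Let $q\ge k-1$, and assume it for $q+1$. By (i), we may suppose that $\emptyset\ne K\ne W$.

Fix $z\in W\setminus K$. By (3) and compactness, there is $\tau>0$ such that
$$K\subset Y_z:=\bigcup_{i=1}^k\{y\in C\colon F_i(z,y)\le-\tau\}.$$
Put $K_z:=R_0(Y_z)$. Then $K\subset K_z\subset W$, and $z\notin K_z$ by Lemma 3.1(ii). Proposition 2.1(iii) gives $H^q(Y_z)=0$. Consequently, by Lemma 3.2,
$$\text{the restriction }H^q(K_z)\to H^q(K)\text{ is zero.}\tag{4}$$

We have $K=\bigcap_{z\in W\setminus K}K_z$. By Proposition 2.1(i), any $\alpha\in H^q(K)$ is the restriction of a class on some $K_{z_1}\cap\dots\cap K_{z_n}$. Proposition 2.1(ii) and the induction hypothesis show that
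$$H^q(K')\oplus H^q(K'')\to H^q(K'\cap K'')$$
is onto for all closed $K',K''\subset W$. Applying this $n-1$ times writes $\alpha$ as a sum of restrictions of classes on the sets $K_{z_j}$. By (4), $\alpha=0$.

The dimension bound follows from Proposition 2.1(iv). □

### 3.3 Classification of solution sets

**Theorem 3.2** *Let $X$ be a nonempty compact metric space. Suppose that $k\in\{2,3\}$, or that $X$ is a polyhedron with $2(k-1)\ge3(\dim X+1)$. Then $X$ is $k$-realizable if and only if it embeds in $\mathbb{R}^{k-1}$. For $k=2$, the set $W$ is always an arc or a point.*

*Proof* Proposition 2.4 proves sufficiency. For necessity, suppose that Assumption 2.1 holds.

Let $k=2$, and choose $x_i\in\mathrm{EP}(C,F_i)\subset W$ for $i=1,2$. By Theorem 3.1, the compact set $W$ is connected and locally connected, hence arcwise connected. Let $J\subset W$ be an arc from $x_1$ to $x_2$, or a point if they coincide. Suppose that $z\in W\setminus J$. The relatively open sets $U_i:=\{y\in J\colon F_i(z,y)<0\}$ cover $J$ by (3) and are disjoint by (2). Moreover, $x_i\in U_i$ by (A3). This contradicts the connectedness of $J$. Hence $W=J$.

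For general $k$ and distinct $x,y\in W$, consider the vector $\mathbf F(x,y)-\mathbf F(y,x)$. By (2) and (A3), there is an index with $F_i(x,y)\ge0>F_i(y,x)$, so this vector has a positive coordinate. By symmetry, it also has a negative coordinate. Its orthogonal projection onto $\{s\in\mathbb{R}^k\colon\sum_is_i=0\}$ is therefore nonzero. Normalizing gives a map $\Phi$ as in Proposition 2.3, with $n=k-1$.

For $k=3$, Theorem 3.1 and Proposition 2.3(i) show that $W$ embeds in $\mathbb{R}^2$. For a polyhedral solution set, restrict $\Phi$ to it and apply Proposition 2.3(ii). □

*Remark 3.1* By Theorems 3.1 and 3.2 and Proposition 2.4, the least number of scenarios is $d+1$ for a $d$-dimensional ball, $d+2$ for a $d$-dimensional sphere ($d\ge1$), and four for a nonplanar finite graph. Additional variables never reduce these numbers.

The map $\Phi$ on $\mathrm{EP}(C,f)$ alone would not settle the case $k=3$, because the nonplanar 3-adic solenoid admits such a map [24]. The local connectedness of $W$ is what excludes it.

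## 4 Application to stochastic variational inequalities

Throughout this section, the scenarios have the form (1).

### 4.1 Smooth strongly pseudomonotone operators

For a nonempty compact convex set $D\subset C$, put
$$\Gamma(D):=\{(x,p)\in D\times\Delta\colon x\in\mathrm{EP}(D,f_p)\}.$$
The next theorem is a counterpart of the parametrizations in [3,12]. It allows an arbitrary compact convex constraint set and needs no rank condition.

**Theorem 4.1** *Suppose that (A1) holds and that $A_1,\dots,A_k$ are $C^1$ and strongly pseudomonotone. Then $\Gamma(C)$ is homeomorphic to $\Delta$. Consequently, for every $k\ge2$, the solution sets in this class are, up to homeomorphism, exactly the nonempty compact subsets of $\mathbb{R}^{k-1}$.*

*Proof* If $\langle A_i(x),h\rangle=0$, then strong pseudomonotonicity at $y=x+th$, with $t\downarrow0$, gives $\langle h,A_i'(x)h\rangle\ge c\|h\|^2$. By compactness, there are $L,\mu>0$ such that
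$$\langle h,A_i'(x)h\rangle+L\langle A_i(x),h\rangle^2\ge2\mu\|h\|^2\tag{5}$$
for all $i$, $x\in C$, and $h\in\mathbb{R}^N$. Define
$$e_i(x,y):=\exp\Big(L\Big\langle A_i\Big(\frac{x+y}2\Big),y-x\Big\rangle\Big),\qquad G_{x,p}(y):=\sum_ip_ie_i(x,y)A_i(y).$$
The Jacobian of $G_{x,p}$ at $x$ is $\sum_ip_i(A_i'(x)+LA_i(x)A_i(x)^\top)$. By (5) and uniform continuity, there is $r>0$ such that $G_{x,p}$ is $\mu$-strongly monotone on $C\cap B(x,r)$ for all $(x,p)\in C\times\Delta$. Let $M$ bound $\|G_{x,p}(y)\|$ for $x,y\in C$ and $p\in\Delta$. Choose $\eta\in(0,r]$ with $2M\eta<\mu r^2$.

Write $(x,p)\sim(y,p')$ if $\|x-y\|\le r$ and $p'$ is proportional to $(p_ie_i(x,y))_i$. This relation is closed. It is symmetric because $e_i(x,y)e_i(y,x)=1$.

Let $D,D'\subset C$ be nonempty compact convex sets at Hausdorff distance at most $\eta$, and let $(x,p)\in\Gamma(D)$. The variational inequality for $G:=G_{x,p}$ over $D'\cap B(x,r)$ has a unique solution $y$. Choose $x'\in D'$ and $y'\in D$ with $\|x'-x\|\le\eta$ and $\|y'-y\|\le\eta$. Then $\langle G(y),x'-y\rangle\ge0$ and $\langle G(x),y'-x\rangle\ge0$, whence
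$$\mu\|y-x\|^2\le\langle G(y)-G(x),y-x\rangle\le2M\eta<\mu r^2 .$$
The ball constraint is thus inactive, and $y$ solves the variational inequality for $G$ over $D'$. Normalizing $(p_ie_i(x,y))_i$ gives a point $(y,p')\in\Gamma(D')$ related to $(x,p)$. It is the only such point, since the first component of any other would solve the same strongly monotone problem over $D'\cap B(x,r)$.

By symmetry, $\sim$ defines a bijection between the compact sets $\Gamma(D)$ and $\Gamma(D')$. Its graph is closed, so it is a homeomorphism.

Fix $x_0\in C$, and apply this to consecutive sets $x_0+(j/n)(C-x_0)$, $j=0,\dots,n$, with $n$ large. We obtain $\Gamma(C)\cong\Gamma(\{x_0\})=\{x_0\}\times\Delta$. The last assertion follows from $\mathrm{EP}(C,f)\times\{\bar p\}\subset\Gamma(C)$ and Proposition 2.4. □

### 4.2 Volume of the solution set

**Proposition 4.1** *Suppose that Assumption 2.1 holds, $k\le N$, and the operators $A_i$ are locally Lipschitz. Then $|\mathrm{EP}(C,f)|=0$.*

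*Proof* Suppose otherwise. The boundary of $C$ has measure zero. At an interior solution we have $\sum_i\bar p_iA_i(x)=0$, so the vectors $A_i(x)$ span a proper subspace. Hence there is a compact set $E$ of solutions, with $|E|>0$, on which a fixed subfamily of the $A_i(x)$ is a basis of that subspace and a fixed coordinate vector has nonzero projection $h(x)$ onto its orthogonal complement. The map $h$ is Lipschitz on $E$, say with constant $L$.

For $x\in E$, $t>0$, and $y:=x+th(x)$, all $F_i(x,y)$ vanish. By (A3), $f(y,x)<0$, so $y\notin E$. For $t<1/L$, the set $\{x+th(x)\colon x\in E\}$ has measure at least $(1-tL)^N|E|$. It is disjoint from $E$ and lies within distance $\mathcal O(t)$ of $E$. This is impossible for small $t$, because the measure of that neighborhood tends to $|E|$. □

We now show that continuity does not suffice. The plan is to foliate $\mathbb{R}^N$ once by strictly convex graphs and once by strictly concave graphs, with tangencies on a set of large volume. The tangency set resembles Nikodym's set [20], and the trimming below follows the idea of Kakeya-type constructions: a contraction of order $\delta$ costs volume of order $\delta^2$. See [21] for space-filling curves with related convexity properties.

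Let $N\ge2$, let $\Sigma\subset\mathbb{R}^{N-1}$ be a simplex of volume one, and put $C:=\Sigma\times[0,1]$. A *cell* is a product $I\times J$ of a full-dimensional closed simplex and a nondegenerate compact interval. A *configuration* consists of a nonempty finite union $Q\subset C$ of cells whose intervals $J$ are pairwise disjoint, together with smooth functions $h^\pm(u,t)$ on $\mathbb{R}^{N-1}\times\mathbb{R}$ such that

(C1) $\partial_th^\pm>0$ everywhere;

(C2) $\pm\nabla_u^2h^\pm$ is positive definite outside $Q$;

(C3) $h^+=h^-$ and $\nabla_u^2h^\pm=0$ on $Q$.

Its *width* is the largest diameter of its simplices, and its *mass* is $\int_Q\partial_th^+\,du\,dt$.

**Lemma 4.1** *For every union $Q$ of cells as above, there is a smooth function $b_Q$ that vanishes on $Q$ and has $\nabla_u^2b_Q$ positive definite outside $Q$. Moreover, there is a configuration with $Q=C$ such that $h^\pm(u,t)=t$ on $C$ and $h^\pm(u,t)-t$ is bounded in $t$ for each $u$.*

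*Proof* Let $\psi$ be a smooth convex function with $\psi=0$ on $(-\infty,0]$ and $\psi'>0$ on $(0,\infty)$. Given $(u_0,t_0)\notin Q$, choose a ball $B(a,r)$ that misses $u_0$ and contains the section of $Q$ at $t_0$, which is a simplex or is empty. Choose a smooth $\alpha\ge0$ with $\alpha(t_0)>0$ that vanishes on every interval $J$ not containing $t_0$.

The function $\alpha(t)\psi(\|u-a\|^2-r^2)$ vanishes on $Q$, is convex in $u$, and has positive definite $u$-Hessian near $(u_0,t_0)$. Countably many of these neighborhoods cover the complement of $Q$. Summing the corresponding functions with rapidly decreasing positive coefficients gives $b_Q$.

Next, let $\omega\ge0$ be smooth with zero set $[0,1]$ and with $\omega,\omega'$ bounded. Let $\chi$ be a smooth compactly supported function equal to one near $\Sigma$. For small $\kappa>0$, the functions
$$h^\pm(u,t):=t\pm\big(b_C(u,0)+\kappa\,\omega(t)\chi(u)\|u\|^2\big)$$
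have the required properties. □

**Lemma 4.2** *Let $(h^\pm,Q)$ be a configuration of width $\ell$ and mass $m$, and let $\delta\in(0,1/N)$ and $\rho>0$. There is a configuration $(\tilde h^\pm,\tilde Q)$ with $\tilde Q\subset Q$, width at most $(1-\delta)\ell$, and mass at least $(1-N^2\delta^2)m$, such that everywhere*
$$|\tilde h^\pm-h^\pm|+\|\nabla_u\tilde h^\pm-\nabla_uh^\pm\|\le\rho.\tag{6}$$

*Proof* Fix $\gamma\in(0,1)$. Choose disjoint closed intervals $\Lambda_1,\dots,\Lambda_N\subset(0,1)$ of length $\gamma/N$. Choose smooth positive 1-periodic functions $\lambda_j$ of mean one with $\lambda_j\ge\gamma N$ on $\Lambda_j$. Let $\varphi_j$ be a periodic primitive of $\lambda_j-1$.

Consider a cell $I\times J$. Let $a_1,\dots,a_N$ be the vertices of $I$, let $\sigma_j(u)$ be its barycentric coordinates, and put $w_j(t):=\partial_th^+(a_j,t)>0$. By (C3), $\partial_th^\pm=\sum_j\sigma_jw_j$ on the cell. Therefore
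$$\partial_th^\pm+\sum_j(\lambda_j(s)-1)\sigma_jw_j>0\quad\text{for all }s\in\mathbb{R}\tag{7}$$
holds on the cell, and by compactness on a neighborhood of it. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one near the cell and compactly supported in that neighborhood. We choose disjoint supports for different cells. For each cell, add
$$\eta\,\chi(u,t)\sum_j\varphi_j(t/\eta)\sigma_j(u)w_j(t)$$
to both $h^+$ and $h^-$, and call the results $g^\pm$.

For small $\eta>0$, $(g^\pm,Q)$ is a configuration. Indeed, on the support of $\chi$, $\partial_tg^\pm$ is a convex combination of $\partial_th^\pm$ and the left side of (7), up to an error $\mathcal O(\eta)$. The $u$-Hessians are unchanged near $Q$, because the $\sigma_j$ are affine. They change only by $\mathcal O(\eta)$, and only on a compact set disjoint from $Q$.

Form $\tilde Q$ by replacing each cell $I\times J$ with the cells
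$$\{u\in I\colon\sigma_j(u)\ge\delta\}\times\eta(n+\Lambda_j),$$
where $1\le j\le N$, $n\in\mathbb{Z}$, and $\eta(n+\Lambda_j)\subset J$. Each new simplex is a copy of $I$ scaled by $1-\delta$. On a new cell with index $j$, we have $\partial_tg^+\ge\gamma N\sigma_jw_j-\mathcal O(\eta)$.

Under the uniform distribution on $I$, the coordinate $\sigma_j$ has mean $1/N$ and density at most $N-1$. Hence
$$\int_{I\cap\{\sigma_j\ge\delta\}}\sigma_j\,du\ge\Big(1-\frac{N^2\delta^2}2\Big)\int_I\sigma_j\,du .$$
The intervals with index $j$ occupy the fraction $\gamma/N$ of each period. It follows that
$$\liminf_{\eta\downarrow0}\int_{\tilde Q}\partial_tg^+\,du\,dt\ge\gamma^2\Big(1-\frac{N^2\delta^2}2\Big)m .$$
Taking $\gamma$ close to one and then $\eta$ small gives the required mass and gives (6) for $g^\pm$ with $\rho/2$ in place of $\rho$.

It remains to restore (C2) on $Q\setminus\tilde Q$. Let $\chi_0$ be smooth, compactly supported, and equal to one near $C$. Put $\tilde h^\pm:=g^\pm\pm\kappa\chi_0b_{\tilde Q}$. This changes nothing on $\tilde Q$, and it gives (C2) near $C$ for every $\kappa>0$. For small $\kappa$, compactness gives (C2) elsewhere, as well as (C1) and (6). □

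**Theorem 4.2** *Let $N\ge2$, $\epsilon\in(0,1)$, and $C=\Sigma\times[0,1]$. There are continuous strictly pseudomonotone operators $A_1,A_2\colon\mathbb{R}^N\to\mathbb{R}^N$ such that, with $\bar p=(1/2,1/2)$,*
$$|\mathrm{EP}(C,f)|\ge(1-\epsilon)|C|.$$
*This solution set is contained in an arc.*

*Proof* Choose $\delta_n:=1/(n+n_0)$ with $N^2\sum_{n\ge0}\delta_n^2\le\epsilon/2$. Start from the configuration in Lemma 4.1, whose mass is one. Apply Lemma 4.2 repeatedly with $\delta_n$ and tolerances $\rho_n$ specified below. The resulting configurations $(h_n^\pm,Q_n)$ have masses at least $1-\epsilon/2$. Their widths $\ell_n$ tend to zero because $\sum_n\delta_n=\infty$.

Each section of $Q_n$ at fixed $t$ has diameter at most $\ell_n$. By (C1)–(C3) and compactness, there is $c_n>0$ such that, for $u,u',t,t'$ of norm at most $n$,
$$h_n^\pm(u,t')-h_n^\pm(u,t)\ge c_n\quad\text{if }t'-t\ge2\ell_n,$$
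$$\pm\langle\nabla_uh_n^\pm(u',t)-\nabla_uh_n^\pm(u,t),u'-u\rangle\ge c_n\|u'-u\|\quad\text{if }\|u'-u\|\ge2\ell_n .$$
Set $\rho_n:=2^{-n-3}\min\{\epsilon,c_0,\dots,c_n\}$. Then $h_n^\pm$ and $\nabla_uh_n^\pm$ converge uniformly to continuous functions $h^\pm$ and $\nabla_uh^\pm$. Both inequalities hold for the limits with $c_n/2$ in place of $c_n$.

Thus $h^+$ is strictly convex in $u$, $h^-$ is strictly concave in $u$, and both are increasing bijections of $\mathbb{R}$ in $t$. In particular, the maps $(u,t)\mapsto(u,h^\pm(u,t))$ are homeomorphisms of $\mathbb{R}^N$. Define continuous operators by
$$A_1(u,h^+(u,t)):=(\nabla_uh^+(u,t),-1),\qquad A_2(u,h^-(u,t)):=(-\nabla_uh^-(u,t),1).$$

To check strict pseudomonotonicity, let $x=(u,v)$ and $x'=(u',v')$ be distinct, with $v=h^+(u,t)$ and $v'=h^+(u',t')$. If $\langle A_1(x),x'-x\rangle\ge0$, then
$$v'\le v+\langle\nabla_uh^+(u,t),u'-u\rangle\le h^+(u',t).$$
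The first inequality is strict if $u'=u$, and the second is strict otherwise. Hence $t'<t$, and
$$v>h^+(u,t')\ge v'+\langle\nabla_uh^+(u',t'),u-u'\rangle .$$
This says that $\langle A_1(x'),x-x'\rangle<0$. The argument for $A_2$ uses $h^-$ and reverses these inequalities.

On $Q_\infty:=\bigcap_nQ_n$, (C3) gives $h^+=h^-$ and $\nabla_uh^+=\nabla_uh^-$. Therefore $A_1+A_2=0$ on the compact set
$$E:=\{(u,h^+(u,t))\colon(u,t)\in Q_\infty\}.$$
By change of variables, the volume of $E_n:=\{(u,h_n^+(u,t))\colon(u,t)\in Q_n\}$ equals the mass of the $n$th configuration. By compactness and uniform convergence, every neighborhood of $E$ contains $E_n$ for large $n$. Hence $|E|\ge1-\epsilon/2$.

Since $\sum_n\rho_n\le\epsilon/4$, we have $E\subset\Sigma\times[-\epsilon/4,1+\epsilon/4]$. Thus $|E\cap C|\ge1-\epsilon$, and every point of $E\cap C$ is a solution. The last assertion follows from Theorem 3.2. □

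## 5 Conclusion and future work

For $k$ strictly pseudomonotone scenarios, uniqueness is replaced by the sharp bound $\dim\mathrm{EP}(C,f)\le k-1$. Up to homeomorphism, the solution sets are exactly the nonempty compact subsets of $\mathbb{R}^{k-1}$ when $k=2,3$, and for every $k$ when the operators are smooth and strongly pseudomonotone. For variational inequalities with $k\le N$, Lipschitz continuity forces measure zero, whereas two continuous scenarios allow nearly full volume.

We have not decided whether, for $k\ge4$, Assumption 2.1 alone forces an embedding in $\mathbb{R}^{k-1}$. Theorem 3.1 and the Menger–Nöbeling theorem [13] give an embedding in $\mathbb{R}^{2k-1}$. Embedding all of $W$ may be too much to ask. For strictly monotone scenarios, $W$ is a quotient of $\Delta$ with convex fibers, and collapsing straight segments can already change the topological type of $\mathbb{R}^3$ [1]. It would be useful to know whether such quotients arise from four scenarios.
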